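# Exact sampling of k-DPPs from polylogarithmically many DPP samples

Claude

*Autonomous unpublished manuscript*

## Abstract

A $k$-DPP is a determinantal point process (DPP) conditioned to have exactly $k$ elements. Dereziński, Calandriello and Valko showed that any DPP sampler yields a $k$-DPP sampler at the price of $O(\sqrt k)$ calls, made on a multiple $\alpha\mathbf L$ of the $n\times n$ kernel. We ask whether this price is necessary. For scalar multiples of the kernel it is, even if constant error is allowed. However, if each item can be rescaled separately, then $O(\log^3 n)$ calls produce an *exact* $k$-DPP sample, under a mild bound on the range of the input. On some kernels this is exponentially fewer calls. Our reduction sees only samples, never the kernel. It applies to every strongly Rayleigh measure, and it can be nested to enforce several cardinality constraints. In particular, we obtain nearly linear time approximate samplers for spanning trees with a prescribed number of edges in each of a constant number of colors, and for spanning forests with exactly $k$ roots.

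## 1 Introduction

For a positive semi-definite (psd) $n\times n$ matrix $\mathbf L$, the process $\mathrm{DPP}(\mathbf L)$ selects a set $S\subseteq[n]$ with probability
$$\Pr(S)=\frac{\det(\mathbf L_S)}{\det(\mathbf I+\mathbf L)}.$$
Conditioning on $|S|=k$ gives $k\text{-}\mathrm{DPP}(\mathbf L)$ [KT11]. This is generally not a DPP, so a sampler built for DPPs does not apply to it directly.

Section 4 of [DCV19] closes the gap by rejection. For a suitable $\alpha^\star$, a sample from $\mathrm{DPP}(\alpha^\star\mathbf L)$ has size $k$ with probability $\Omega(1/\sqrt k)$. The resulting overhead looks unavoidable, because the size can fluctuate by $\sqrt k$. But a DPP sampler can also be run on $\mathbf{DLD}$ for a positive diagonal matrix $\mathbf D$, which amounts to changing the quality score of each item. We show that this freedom removes almost all of the overhead.

**Theorem 1.** *Suppose that $\mathrm{DPP}(\mathbf L)$ has size $k$ with probability at least $e^{-B}$, where $B\ge1$ is a known integer. There is an algorithm which accesses $\mathbf L$ only by sampling from $\mathrm{DPP}(\mathbf{DLD})$ for positive diagonal matrices $\mathbf D$, and which*

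*a) returns a set distributed exactly as $k\text{-}\mathrm{DPP}(\mathbf L)$,*

*b) makes $O(\log^2 n\cdot\log(nB))$ calls in expectation, with $O(n)$ arithmetic operations per call.*

The bound is $O(\log^3 n)$ whenever size $k$ has probability at least $e^{-\mathrm{poly}(n)}$, so $\alpha^\star$ need not be known. Rescaling items separately is essential, since the reduction of [DCV19] is optimal among those that use scalars.

**Theorem 2.** *There is $c>0$ such that, for every large even $k$, there is a family of kernels with $n=3k^4/2$ and $B=O(\log k)$ that has the following property. Suppose an algorithm accesses $\mathbf L$ only by sampling from $\mathrm{DPP}(\alpha\mathbf L)$ for adaptively chosen $\alpha>0$. If its output is within total variation distance $1/10$ of $k\text{-}\mathrm{DPP}(\mathbf L)$ for every member of the family, then for some member it makes at least $c\sqrt k$ calls in expectation.*

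On this family, Theorem 1 uses $O(\log^3 k)$ calls.

| | kernels sampled | output | number of calls |
|---|---|---|---|
| [DCV19] | $\alpha\mathbf L$ | exact | $O(\sqrt k)$, given $\alpha^\star$ |
| **Theorem 2** | $\alpha\mathbf L$ | error $1/10$ | $\Omega(\sqrt k)$ |
| **Theorem 1** | $\mathbf{DLD}$ | exact | $O(\log^2 n\log(nB))$ |

*Table 1: The cost of fixing the size of a DPP.*

We prove Theorem 1 for a larger class of distributions.

**Definition 1.** A distribution $\mu$ on subsets of $[n]$ is *strongly Rayleigh* if $g(z)=\sum_S\mu(S)\prod_{i\in S}z_i$ is stable, that is, nonzero whenever every $z_i$ has positive imaginary part. Its *tilt* by a field $h\in\mathbb R^n$ is $\mu^h(S)\propto\mu(S)\exp(\sum_{i\in S}h_i)$.

The class is closed under tilts and contains DPPs and weighted spanning trees [BBL09]. The tilt of $\mathrm{DPP}(\mathbf L)$ is $\mathrm{DPP}(\mathbf{DLD})$ with $D_{ii}=e^{h_i/2}$. This generality lets us apply the reduction to its own output. In Section 4 we use it to enforce $d$ cardinality constraints with $(d\log(nB))^{O(d)}$ calls.

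To see the idea, imagine that the desired set has already been drawn and is disclosed through noisy hints. The posterior after each hint is a tilt:
$$\mu\ \xrightarrow{\ \text{hint}\ }\ \mu^{h_1}\ \xrightarrow{\ \text{hint}\ }\ \cdots\ \xrightarrow{\ \text{hint}\ }\ \mu^{h_T},\qquad T=O(\log n).$$
At the end, the size barely fluctuates. A single hint changes the fluctuations by at most a constant factor, so one expensive rejection splits into $T$ cheap ones. A random walk that can retract hints keeps their costs from multiplying. The output of this walk is biased, but the bias of each set is the probability of an event that we can simulate. We bound that probability from below for *every* set, however unlikely, and this lets us remove the bias exactly.

**Related work.** The closest results are [DCV19] and its follow-up [CDV20], which searches for $\alpha$ using sample sizes but still rejects on size. DPPs and $k$-DPPs can have asymptotically equal inclusion probabilities [BAT19], but this does not make them close in total variation. Jain, Perkins, Sah and Sawhney [JPSS22] removed a similar square-root overhead for matchings and independent sets in bounded degree graphs, with an approximate sampler that uses the graph. Probabilistic divide-and-conquer [AD16] splits a rejection into stages when the conditional probabilities can be computed.

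DPPs with $d$ cardinality constraints can be sampled in $n^{O(d)}$ time [CDKSV17]. Recent work on common bases of two matroids and on mixed discriminants [OAI26, CL26] gives polynomial time approximation schemes with no restriction on $d$. Our concern is instead the overhead relative to one unconstrained sample.

Several of our tools are borrowed. Backtracking on a tree with approximate weights is due to Sinclair and Jerrum [SJ89]. The hints form a localization scheme [CE22], and the moves are those of simulated tempering [MP92]. Correcting a sampler by time reversal goes back to Fill [Fil98], and Bernoulli factories were used for perfect sampling in [LDŁ14].

## 2 Exact sampling using a walk over tilts

**Notation.** Let $\mu$ be strongly Rayleigh on $[n]$, with $n\ge2$ and $p=\mu(|S|=k)\ge e^{-B}$. The target is $\nu=\mu(\cdot\mid |S|=k)$. A *call* returns an independent sample from a tilt of our choice. We set $T=\lceil36\log n\rceil$ and $R=B+nT+3$, with natural logarithms. The letters $c,C$ denote positive universal constants that may change from line to line.

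Given a field $h$ and a scalar $\theta$, let $X$ be the size of a sample from $\mu^{h+\theta\mathbf 1}$, and write
$$p_h(\theta)=\Pr(X=k),\qquad \beta_h(\theta)=\Pr(X\le k)\Pr(X\ge k).$$

**Definition 2.** The *spread* of $h$ is $s(h)=1+\sqrt{V_*}$, where $V_*$ is the variance of $X$ at the $\theta$ for which $\mathbb E X=k$. If $k$ is the smallest or largest possible size, we set $V_*=0$.

The next two lemmas, proved in Appendix A, say that the spread can be estimated from samples and that it changes slowly.

**Lemma 1.** *There is a routine $\mathrm{Cal}(h)$, for $\|h\|_\infty\le T$, that makes $O(\log(nB))$ calls in expectation and returns two independent random variables: $\theta$ in a fixed finite subset of $[-R,R]$, and $W\in\{1,\dots,n+1\}$. With $s=s(h)$, they satisfy*
$$\mathbb E\,W\le Cs,\qquad \mathbb E\,\frac1W\le\frac Cs,\qquad \mathbb E\,\frac1{p_h(\theta)}\le Cs,\qquad \mathbb E\,\frac{p_h(\theta)}{\beta_h(\theta)}\le\frac Cs.$$

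**Lemma 2.** *If $h'-h\in\{\pm\log2\}^n$, then $s(h)/2\le s(h')\le2s(h)$.*

**The tree of hints.** A *hint* for $S$ is a set $Y$ obtained by flipping the membership of each $i\in[n]$ independently with probability $1/3$. As a function of $S$, its likelihood is proportional to $2^{|S\cap Y|-|S\setminus Y|}$. Observing $Y$ therefore adds $\log2$ to the field on $Y$ and subtracts $\log2$ elsewhere.

We define a finite tree of depth $T$ in which each node $v$ carries a field $h_v$ and a pair $(\theta_v,W_v)$. The root $o$ has field $0$. Its pair is drawn from $\mathrm{Cal}(0)$ and then held fixed. The routine $\mathrm{Child}(v,S)$ draws a hint for $S$, updates the field, and runs $\mathrm{Cal}$ on the new field to obtain a pair. At depth $T$ it replaces $W$ by $1$. A node is identified with its whole history of hints and pairs.

Let $m_v(S)$ be $\mu(S)$ times the probability that iterating $\mathrm{Child}(\cdot,S)$ from the root passes through $v$. Since $\mathrm{Cal}$ does not see $S$, the function $m_v$ is proportional to $\mu^{h_v}$. For an internal node, $m_v$ is the sum of $m_u$ over its children $u$. Define
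$$\omega_v(S)=\frac{e^{\theta_v(|S|-k)}}{W_v},\qquad \pi(v)=\sum_Sm_v(S)\,\omega_v(S),\qquad f(v)=\sum_{|S|=k}m_v(S).$$
A call with field $h_v+\theta_v\mathbf 1$ returns $S$ with probability $m_v(S)\omega_v(S)/\pi(v)$. Abbreviating $p_v=p_{h_v}(\theta_v)$ and $\beta_v=\beta_{h_v}(\theta_v)$, we get
$$f(v)=\pi(v)\,W_v\,p_v.\tag{1}$$
The quantities $m_v$, $\pi$ and $f$ appear only in the analysis.

> **Algorithm 1: one step of the walk from $v$**
>
> 1. Sample $S\sim\mu^{h_v+\theta_v\mathbf 1}$, set $u=v$, and toss a fair coin.
> 2. On heads, if $v\ne o$, let $u$ be the parent of $v$.
> 3. On tails, if $v$ is not a leaf, let $u=\mathrm{Child}(v,S)$.
> 4. On tails, if $v$ is a leaf and $|S|=k$, **exit with** $S$ with probability $1/T$.
> 5. Move to $u$ with probability $\min\{1,\omega_u(S)/\omega_v(S)\}$. Otherwise stay at $v$.

The sampler also uses two coins, whose biases depend on the pair at the root.

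- The *return coin* of a $k$-set $S$ iterates $\mathrm{Child}(\cdot,S)$ from the root down to a leaf and starts the walk there. It lands heads if the walk reaches $o$ before exiting. Its bias is denoted $N(S)$.
- The *reference coin* draws $W'$ from a fresh run of $\mathrm{Cal}(0)$ and lands heads with probability $\kappa\min\{1,W'/W_o\}$, where $\kappa$ is a small universal constant. Its bias is denoted $N_0$.

> **Algorithm 2: sampling $S\sim\nu$**
>
> 1. Draw $(\theta_o,W_o)$ from $\mathrm{Cal}(0)$.
> 2. Take steps from $o$ until the walk exits or a step ends at $o$.
> 3. If the walk exited with $S$, **return** $S$ with probability $N_0/N(S)$.
> 4. If nothing was returned, start a new trial at line 1.

We must show that line 3 can be implemented and that it gives the right law. For a node $u$ with parent $v$, let
$$\gamma(u)=\sum_Sm_u(S)\min\{\omega_u(S),\omega_v(S)\}.$$
The routine $\mathrm{Child}(v,S)$ produces $u$ with probability $m_u(S)/m_v(S)$. Hence the transition probabilities satisfy
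$$\pi(v)P(v,u)=\gamma(u)/2=\pi(u)P(u,v).\tag{2}$$
A step from a leaf $x$ exits with the $k$-set $S$ with probability $m_x(S)/(2T\pi(x))$, because $\omega_x(S)=1$.

An *excursion* from $u$ lasts until the walk exits or a step ends at $u$. Reversing paths by (2), the expected number of visits to $x\ne u$ during an excursion is
$$\frac{\pi(x)}{\pi(u)}\Pr\nolimits_x(\text{reach }u\text{ before exiting})\ \le\ \frac{\pi(x)}{\pi(u)}.\tag{3}$$
Taking $u=o$ and summing over the leaves gives, for a fixed root pair,
$$\Pr(\text{line 2 exits with }S)=\frac{\mu(S)\,N(S)}{2T\,\pi(o)}.\tag{4}$$
So $N(S)$ is precisely the bias to be removed. The main step is to bound it uniformly in $S$.

**Lemma 3.** *For every root pair and every $k$-set $S$ with $\mu(S)>0$,*
$$N(S)\ge c\min\{1,\ s(0)/W_o\}.$$

**Proof.** Let $u$ have parent $v$, and put $r(u)=f(u)/\gamma(u)$. The first step of an excursion from $u$ goes to $v$ with probability $\gamma(u)/(2\pi(u))$. By (3), the excursion exits from a leaf in the subtree of $u$ with probability at most
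$$\sum_{x\text{ leaf under }u}\frac{\pi(x)}{\pi(u)}\cdot\frac{f(x)}{2T\pi(x)}=\frac{f(u)}{2T\pi(u)}.$$
This bound also holds if $u$ is itself a leaf. In all other cases a new excursion from $u$ begins. Thus the walk from $u$ reaches $v$ before exiting with probability at least $(1+r(u)/T)^{-1}$. If $v_1,\dots,v_T$ are the nodes generated by the return coin, the strong Markov property gives
$$N(S)\ge\mathbb E\prod_{t=1}^T\big(1+r(v_t)/T\big)^{-1}.\tag{5}$$

Next we bound $r(u)$. The inequality $e^{\theta_v(|S'|-k)}\ge e^{\theta_u(|S'|-k)}$ holds either for all $S'$ of size at least $k$ or for all $S'$ of size at most $k$. Each of these families has probability at least $\beta_u$ under $\mu^{h_u+\theta_u\mathbf 1}$. Keeping only the corresponding terms of $\gamma(u)$, we find $\gamma(u)\ge\pi(u)W_u\beta_u/(W_u+W_v)$. By (1),
$$r(u)\le(W_u+W_v)\,\frac{p_u}{\beta_u}.$$
The right side does not involve $\theta_v$. This matters because, for an unlikely $S$, the two calibrations may be far apart.

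Condition on the hints. The pairs at different depths are then independent, as are the two members of each pair. Lemmas 1 and 2 give
$$\mathbb E\,r(v_1)\le C\big(1+W_o/s(0)\big),\qquad \mathbb E\,r(v_t)\le C\quad(2\le t\le T).$$
By Markov's inequality, with probability at least $1/2$ we have both $r(v_1)\le4C(1+W_o/s(0))$ and $\sum_{t\ge2}r(v_t)\le4CT$. On this event the product in (5) is at least $e^{-4C}/(1+r(v_1))$, which proves the claim. ∎

To divide by $N(S)$, we use a Bernoulli factory.

**Proposition 1** ([NP05, Hub16]). *From a coin of unknown bias $z\le1/3$, one can generate a coin of bias exactly $2z$ with at most $C$ tosses in expectation.*

**Theorem 3.** *For sufficiently small $\kappa$, line 3 of Algorithm 2 can be implemented with at most $C/N(S)$ tosses of the two coins in expectation, and the algorithm returns $S\sim\nu$.*

**Proof.** Lemma 1 gives $N_0\le\kappa\min\{1,Cs(0)/W_o\}$. By Lemma 3, we can fix $\kappa$ so that $N_0\le N(S)/2$ always holds.

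Repeatedly choose one of the two coins uniformly at random and toss it, until one lands heads. This race takes $2/(N_0+N(S))$ tosses in expectation. The reference coin wins it with probability
$$z=\frac{N_0}{N_0+N(S)}\le\frac13.$$
Use Proposition 1 to generate coins of bias $2z$. Draw $J\ge1$ with $\Pr(J=j)=2^{-j}$, and accept if $J$ such coins all land heads. The acceptance probability is $\sum_{j\ge1}z^j=N_0/N(S)$, as required.

By (4), given its root pair, a trial returns $S$ with probability $\mu(S)N_0/(2T\pi(o))$. This is a positive multiple of $\nu(S)$, and it remains so after averaging over the root pair. The trials are i.i.d., so the output has law $\nu$. ∎

## 3 Bounding the number of calls

We show that there are $O(T)$ trials and that each takes $O(T)$ steps, both in expectation.

**Bounding the number of trials.** By (1), $p/\pi(o)=W_op_o$. A trial therefore succeeds with probability
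$$\mathbb E\,\frac{pN_0}{2T\pi(o)}=\frac{\kappa}{2T}\,\mathbb E\big[\min\{W_o,W'\}\big]\,\mathbb E[p_o]\ \ge\ \frac{\kappa}{2T}\cdot\frac1{\mathbb E[1/W_o+1/W']}\cdot\frac1{\mathbb E[1/p_o]}\ \ge\ \frac cT.\tag{6}$$
Here we used independence, Jensen's inequality and Lemma 1. The spread, which is what plain rejection pays for, cancels.

**Bounding the cost of a trial.** We need the following fact, proved in Appendix A.

**Lemma 4.** *If $S\sim\nu$ and $h_T$ is the field of $T$ independent hints for $S$, then $\mathbb E\,s(h_T)\le C$.*

The numbers $f(v)/p$, over nodes $v$ of depth $t$, give the law of the node reached by drawing $S\sim\nu$ and applying $\mathrm{Child}(\cdot,S)$ $t$ times. By (1), these nodes have total weight $\sum_v\pi(v)=p\,\mathbb E[1/(W_vp_v)]$. For $1\le t<T$ this is at most $Cp$ by Lemma 1. For $t=T$, where $W_v=1$, it is at most $Cp\,\mathbb E\,s(h_T)$. Hence
$$\Pi:=\sum_{v\ne o}\pi(v)\le CTp.\tag{7}$$

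Fix the root pair. By (3), line 2 takes at most $1+\Pi/\pi(o)$ steps in expectation.

For line 3, let $\tau(S)$ be the expected number of steps in one toss of the return coin. For $v,x\ne o$, let $G(v,x)$ be the expected number of visits to $x$ by the walk from $v$ before it reaches $o$ or exits. By (2), $\pi(v)G(v,x)=\pi(x)G(x,v)$. Therefore
$$\sum_{|S|=k}\mu(S)\tau(S)=\sum_{v\text{ leaf}}f(v)\sum_{x\ne o}G(v,x)=2T\sum_{x\ne o}\pi(x)\sum_{v\text{ leaf}}G(x,v)\frac{f(v)}{2T\pi(v)}\le2T\Pi,$$
because the last inner sum is the probability of exiting before reaching $o$ when starting from $x$.

Call a step, an application of $\mathrm{Child}$, or a run of $\mathrm{Cal}$ a *unit* of work. By (4) and Theorem 3, the expected number of units spent in line 3 is at most
$$\sum_{|S|=k}\frac{\mu(S)N(S)}{2T\pi(o)}\cdot\frac{C\,(T+\tau(S))}{N(S)}\ \le\ \frac{C(p+\Pi)}{\pi(o)}.$$
By (7), the whole trial takes at most $2+CT\,W_op_o$ units in expectation. Since $\beta_o\le1$, Lemma 1 gives $\mathbb E[W_op_o]\le C$. Averaged over the root pair, a trial thus takes $O(T)$ units.

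Each unit makes $O(\log(nB))$ calls in expectation, conditionally on the past. Drawing a hint and updating a field take $O(n)$ operations. Combining this with (6) by Wald's identity proves the main result.

**Theorem 1 (restated for strongly Rayleigh measures).** *If $\mu$ is strongly Rayleigh and $\mu(|S|=k)\ge e^{-B}$, then Algorithm 2 samples exactly from $\mu(\cdot\mid|S|=k)$ with $O(\log^2n\log(nB))$ calls in expectation and $O(n)$ arithmetic operations per call. Every field it uses satisfies $\|h\|_\infty\le T+R$.*

**Discussion.** The bound improves on $\sqrt k$ once $k$ exceeds a power of $\log(nB)$. Whether polylogarithmically many calls in $k$ and $B$ alone suffice remains open. Our calls use different kernels, so preprocessing tied to one kernel, as in [DCV19], is not automatically reused. The gain is largest when sampling is much cheaper than linear algebra, as for the spanning trees below. We have not optimized constants, and we make no claim about practical performance.

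## 4 Reduction for several constraints

**Theorem 4.** *Let $\mu$ be strongly Rayleigh and let $A_1,\dots,A_d\subseteq[n]$ be disjoint. Suppose the event $\{|S\cap A_j|=k_j\text{ for all }j\}$ has probability at least $e^{-B}$. Then $\mu$ conditioned on this event can be sampled exactly with $\big(Cd\log^2n\log(nB)\big)^d$ calls in expectation.*

**Proof.** Let $E_j$ be the event that the first $j$ constraints hold. We construct an exact sampler $\mathcal A_j(h)$ for $\mu^h(\cdot\mid E_j)$ by induction. The sampler $\mathcal A_0(h)$ is a single call.

Under $\mu^h(\cdot\mid E_{j-1})$, the trace $S\cap A_j$ is strongly Rayleigh. To see this, start from the polynomial of $\mu^h$. For each $l<j$, identify the variables in $A_l$, differentiate $k_l$ times in the common variable, and set it to $0$. Then set the remaining variables outside $A_j$ to $1$. Each operation preserves stability or gives the zero polynomial [Wag11, Lemma 2.4], and feasibility excludes zero.

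We can sample the tilt of this trace by a field $h'$ on $A_j$ by running $\mathcal A_{j-1}(h+h')$. Let $\mathcal A_j(h)$ run Algorithm 2 on the traces and return the full set whose trace caused the accepted exit. Algorithm 2 sees only traces. Given its trace, each full set has law $\mu^h(\cdot\mid E_{j-1},\,S\cap A_j)$, regardless of $h'$. So $\mathcal A_j(h)$ is exact.

Since $\mu^h(E_j\mid E_{j-1})\ge\mu^h(E_d)\ge e^{-B-\|h\|_1}$, level $j$ may use any bound $B_j\ge B+\|h\|_1$. We start from $h=0$ and $B_d=B$. By the bound on fields in Theorem 1, we may take
$$B_{j-1}=B_j+n\big(B_j+(n+1)T+3\big)\le n^CB_j.$$
Thus $\log(nB_j)=O(d\log(nB))$ at every level. Multiplying the expected numbers of calls over the levels proves the theorem. ∎

For weighted spanning trees, a tilt is just a change of edge weights, so we can use the following sampler.

**Proposition 2** ([ALOVV21, Theorem 2]). *In a connected weighted graph with $m$ edges, the weighted spanning tree distribution can be sampled within total variation distance $\delta$ in $O(m\log m\log(m/\delta))$ time.*

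As usual, arithmetic on weights has unit cost.

**Corollary 1.** *Consider a connected graph with $m$ edges and positive weights whose ratios are at most $2^{\mathrm{poly}(m)}$. Prescribe feasible edge counts for $d$ disjoint color classes, and let $0<\varepsilon<1/2$. The weighted spanning tree distribution conditioned on these counts can be sampled within total variation distance $\varepsilon$ in expected time*
$$m\,(d\log m)^{O(d)}\log(1/\varepsilon).$$
*For $d=1$, the expected time is $O(m\log^4m\log(m/\varepsilon))$.*

**Proof.** Every tree has probability at least $e^{-\mathrm{poly}(m)}$, so we can take $B=\mathrm{poly}(m)$. Let $K$ be the bound of Theorem 4. Answer calls using Proposition 2 with $\delta=\varepsilon/(2K)$, and abort if more than $2K/\varepsilon$ calls are needed. Couple this run with the exact one. Some answer differs with probability at most $K\delta=\varepsilon/2$. The exact run exceeds the limit with probability at most $\varepsilon/2$. So the error is at most $\varepsilon$, and the expected number of calls is at most $K+(\varepsilon/2)(2K/\varepsilon)=2K$. ∎

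Even for one color, the best bound we know from earlier work is $\widetilde O(m+|V|^{3/2})$, where $V$ is the vertex set. It comes from combining rejection with the sampler of [ALV22].

As a special case, join a new vertex to all of $V$ by unit-weight edges and require exactly $k$ of them. This samples a rooted spanning forest with exactly $k$ roots in nearly linear time. The procedure of [ACGM18] yields $k\pm2\sqrt k$ roots. By the matrix-tree theorem, the non-roots form a $(|V|-k)$-DPP whose kernel is the graph Laplacian, so these fixed-size DPPs can also be sampled in nearly linear time, for every feasible size.

## 5 Lower bound for scalar rescaling

**Proof of Theorem 2.** Partition $[n]$ uniformly at random into $3k/2$ blocks of $M=k^3$ items. Of these, $k/2$ blocks are *heavy* and $k$ are *light*. Let $\mathbf L$ be block diagonal with blocks $\lambda\mathbf{11}^\top/M$, where $\lambda=\Lambda$ for heavy blocks and $\lambda=1$ for light ones. A sample from $\mathrm{DPP}(\alpha\mathbf L)$ occupies each block independently with odds $\alpha\lambda$, and takes one uniform item from each occupied block.

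Given its size $j$, the law of the occupied blocks does not depend on $\alpha$. As $\Lambda\to\infty$, it tends to the *ideal law*: $\min\{j,k/2\}$ uniformly chosen heavy blocks, with the rest uniformly chosen light blocks. Fix $\Lambda\ge k$ so large that these two laws are within distance $1/k$ for every $j$. Call a $k$-set *valid* if it meets every heavy block and has at most one item in each block. A $k$-DPP sample is valid with probability at least $1-1/k$.

At $\alpha=1$, all heavy blocks are occupied with probability at least $1/2$. So size $k$ has probability $\Omega(1/\sqrt k)$, and $B=O(\log k)$. Moreover, the mean size is within $1/2$ of $k$ and the variance is at least $k/4$. By (8) and Lemma 5(a) in Appendix A, size $k$ has probability $O(1/\sqrt k)$ for every $\alpha$.

Suppose the algorithm makes at most $c\sqrt k$ calls in expectation on every such kernel. Except with probability $O(c)$, it makes at most $\sqrt k$ calls and sees no answer of size $k$. We stop it if either condition fails.

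Now modify the experiment. Let each answer follow the ideal law for its size and use only items not seen before. This changes probabilities by at most $\sqrt k\,(1/k+O(k^{3/2}/M))=o(1)$. The names of the items are now independent of their blocks. Given the transcript, the blocks of different answers are therefore independent, and within an answer they follow the ideal law in uniformly random order. An output of size $k$ may also include unseen items. Up to a further error $O(k^2/M)$, their blocks are uniform and independent of each other and of the answers.

Call each answer, and each unseen output item, a *source*. Every item is heavy with probability at least $1/3$, and in that case its block is uniform among the heavy ones. An output of size $k$ falls into one of two cases.

- *It comes from one source.* That answer has more than $k$ items, so some item was omitted. With probability at least $1/3$ this item is heavy, and then the output misses its block.
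- *It comes from several sources.* Choose a source contributing at most $k/2$ items, and let $x$ be one of them. Let $H\le k$ be the number of heavy items contributed by the other sources, so that $\mathbb EH\ge k/6$. Condition on those sources. Either two of their output items share a block, or $x$ shares a block with one of them with probability at least $2H/(3k)$. The output is therefore invalid with probability at least $2\,\mathbb EH/(3k)\ge1/9$.

Overall, the output is invalid with probability at least $1/9-O(c)-o(1)$. For small $c$ and large $k$ this exceeds $1/10+1/k$, so the total variation error exceeds $1/10$ for some partition. ∎

## A Omitted proofs for the main algorithm

Fix a field $h$. By stability, the generating polynomial of the size under $\mu^h$ has only real roots. It is therefore proportional to $x^a\prod_{j=1}^b(1+\lambda_jx)$ with all $\lambda_j>0$. Under $\mu^{h+\theta\mathbf 1}$, the size $X$ is $a$ plus a sum of independent Bernoulli variables with odds $\lambda_je^\theta$.

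Let $\bar x(\theta)$ and $V(\theta)$ be the mean and variance of $X$. Differentiating gives $\bar x'=V$ and $|V'|\le V$. Let $\theta_*\in[-\infty,\infty]$ satisfy $\bar x(\theta_*)=k$. Integrating from $\theta_*$ yields
$$|V(\theta)-V_*|\le\Delta(\theta):=|\bar x(\theta)-k|.\tag{8}$$

We use two standard facts about such sums. First, $\max_j\Pr(X=j)\le V^{-1/2}$, by Fourier inversion and the bound $|\mathbb Ee^{itX}|\le e^{-2V\sin^2(t/2)}$. Second, if the mean is an integer, then it is a mode [Dar64].

**Lemma 5.** *Let $s=s(h)$. There is a finite $\theta^\circ$ with $p_h(\theta^\circ)\ge1/(6s)$. Moreover, for any $\theta$, let $X_1,X_2$ be independent copies of $X$, let $E=\{X_1\le k\le X_2\}$, and let $W=|X_2-X_1|+1$. Then*

*a) $p_h(\theta)\le C/s$ and $\mathbb E[\mathbf 1_E/W]\le C/s$,*

*b) $\mathbb E[\mathbf 1_EW]\le Cs$,*

*c) $\beta_h(\theta)/p_h(\theta)\le6s$.*

**Proof.** If $\theta_*$ is finite, then $k$ is a mode at $\theta_*$. Chebyshev's inequality puts mass at least $3/4$ on at most $4\sqrt{V_*}+1$ integers, so $p_h(\theta_*)\ge3/(16s)$. Otherwise $p_h(\theta)\to1$ as $\theta\to\theta_*$. In both cases $\theta^\circ$ exists.

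a) Both quantities are at most $1$, so assume $V_*>1$. If $\Delta>V_*/2$, then $V\le3\Delta$ by (8). Both quantities are then at most
$$\min\{\Pr(X\le k),\Pr(X\ge k)\}\le V/\Delta^2\le6/V_*\le C/s.$$
Otherwise $V\ge V_*/2$, so $q:=\max_j\Pr(X=j)\le C/s$, which bounds $p_h(\theta)$. On $E$ we have
$$1/W\le(k-X_1+1)^{-1/2}(X_2-k+1)^{-1/2}.$$
Each factor, restricted to its side of $k$, has expectation at most $q\sum_{1\le j\le1/q}j^{-1/2}+\sqrt q\le3\sqrt q$. By independence, $\mathbb E[\mathbf 1_E/W]\le9q$.

b) By Cauchy–Schwarz, $\mathbb E[\mathbf 1_EW]\le1+\sqrt{2V\Pr(E)}$. If $\Delta\le s$, then $V\le V_*+s\le s^2$. If $\Delta>s$, then $\Pr(E)\le V/\Delta^2$, so $\sqrt{V\Pr(E)}\le V/\Delta\le V_*/s+1\le s$.

c) The ratio $\Pr(X\ge k)/\Pr(X=k)$ is nondecreasing in $\theta$, so for $\theta\le\theta^\circ$ it is at most $1/p_h(\theta^\circ)\le6s$. For $\theta\ge\theta^\circ$, argue in the same way with $\Pr(X\le k)/\Pr(X=k)$. ∎

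The calibration routine uses noisy binary search.

**Proposition 3** ([KK07], see also [GP24]). *Given coins with unknown biases $0=b_0\le b_1\le\dots\le b_M\le b_{M+1}=1$, an expected $O(\log M)$ tosses suffice to find, with probability at least $1/2$, an index $i\in\{0,\dots,M\}$ with $b_i\le9/16$ and $b_{i+1}\ge7/16$.*

**Proof of Lemma 1.** Let $F(\theta)=\Pr(X>k)+\frac12\Pr(X=k)$. One call gives a coin with this bias. The derivative $F'$ is the covariance of $X$ with a nondecreasing $[0,1]$-valued function of $X$, so $0\le F'\le\sqrt n/4$.

We have $p_h(0)\ge e^{-B-nT}$. At $\theta=R$ this gives $\Pr(X<k)\le e^{-R}/p_h(0)\le e^{-3}$, and hence $F(R)\ge7/16$. Symmetrically, $F(-R)\le9/16$.

Apply Proposition 3 to the multiples of $1/(4n)$ in $[-R,R]$, and let $\theta$ be grid point number $\max\{i,1\}$. Neighboring grid points have biases within $1/16$ of each other. Together with the bounds at the endpoints, this shows that a successful search gives $F(\theta)\in[3/8,9/16]$. In that case $\beta_h(\theta)\ge F(\theta)(1-F(\theta))\ge1/5$.

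A *round* runs this search and then draws two sizes $X_1,X_2$ at the resulting $\theta$. Repeat rounds until $X_1\le k\le X_2$, and record $\theta$ and $W=X_2-X_1+1$. Each round succeeds with probability at least $1/10$. Therefore, for any nonnegative function $\phi$, the recorded values satisfy
$$\mathbb E\,\phi(\theta,W)\le10\sup_\theta\mathbb E_\theta\big[\mathbf 1_E\,\phi(\theta,W)\big].$$
Since $\Pr_\theta(E)=\beta_h(\theta)$, the four claimed bounds follow from Lemma 5 by taking $\phi=W$, $1/W$, $1/p_h$ and $p_h/\beta_h$. To obtain independence, run the procedure twice, taking $\theta$ from the first run and $W$ from the second. The grid has $O(nR)$ points, so the expected number of calls is $O(\log(nB))$. ∎

**Proof of Lemma 2.** We first show that each of the sorted $\lambda_j$ changes by a factor of at most $2$. For a DPP these are eigenvalues, and the claim follows from the Courant–Fischer theorem. In general it is a form of the familiar monotonicity of roots of stable polynomials, which we verify directly.

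Write $h'-h=\sigma\log2$ with $\sigma\in\{\pm1\}^n$, and let $g$ be the polynomial of $\mu^h$. For real $u$, the polynomial $x\mapsto g(xe^{u\sigma_1},\dots,xe^{u\sigma_n})$ has degree $a+b$, a root of order $a$ at zero, and $b$ negative roots. The sorted negative roots are continuous in $u$. They are algebraic in $e^u$, so they are locally analytic except at finitely many real points.

Let $-e^{\psi(u)}$ be such a root near a real point $u_0$ of analyticity. At $u=u_0+i\delta$,
$$\operatorname{Im}\big(\psi(u)+u\sigma_j\big)=\delta\big(\psi'(u_0)+\sigma_j\big)+O(\delta^2).$$
Suppose that $|\psi'(u_0)|>1$. Then for small $\delta>0$, the numbers $-e^{\psi(u)+u\sigma_j}$ lie either all in the open upper half-plane or all in the open lower one. They form a zero of the real stable polynomial $g$, which is impossible. Hence the sorted $\log\lambda_j$ are $1$-Lipschitz in $u$, as claimed.

If $k\in\{a,a+b\}$, both spreads equal $1$. Otherwise $\theta_*$ moves by at most $\log2$, so each of the odds $y_j=\lambda_je^{\theta_*}$ changes by a factor of at most $4$. The same holds for each term of $V_*=\sum_jy_j/(1+y_j)^2$. Taking square roots finishes the proof. ∎

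**Proof of Lemma 4.** Take $\theta^\circ$ from Lemma 5 for the field $0$. Draw $S\sim\mu^{\theta^\circ\mathbf 1}$ and $T$ hints for it. Conditioning on $|S|=k$, an event of probability at least $1/(6s(0))$, gives the experiment in the lemma. Let
$$\xi=\Pr(|S|=k\mid\text{hints})=p_{h_T}(\theta^\circ).$$

By Hoeffding's inequality, the coordinatewise majority of the hints equals $S$ except with probability $ne^{-T/18}\le1/n$. The optimal rule for guessing whether $|S|=k$ does at least as well, so
$$\Pr(|S|=k,\ \xi<1/2)\le\mathbb E\min\{\xi,1-\xi\}\le1/n.$$
If $\xi\ge1/2$, then $s(h_T)\le C$ by Lemma 5(a). Every spread is at most $2\sqrt n$. Therefore
$$\mathbb E\big[s(h_T)\mid|S|=k\big]\le C+2\sqrt n\cdot\frac{6s(0)}n\le C+24.\qquad∎$$

## References

- [ACGM18] L. Avena, F. Castell, A. Gaudillière, C. Mélot. Random forests and networks analysis. *J. Stat. Phys.*, 2018.
- [AD16] R. Arratia, S. DeSalvo. Probabilistic divide-and-conquer: a new exact simulation method, with integer partitions as an example. *Combin. Probab. Comput.*, 2016.
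- [ALOVV21] N. Anari, K. Liu, S. Oveis Gharan, C. Vinzant, T.-D. Vuong. Log-concave polynomials IV: approximate exchange, tight mixing times, and near-optimal sampling of forests. *STOC*, 2021.
- [ALV22] N. Anari, Y. P. Liu, T.-D. Vuong. Optimal sublinear sampling of spanning trees and determinantal point processes via average-case entropic independence. *FOCS*, 2022.
- [BAT19] S. Barthelmé, P.-O. Amblard, N. Tremblay. Asymptotic equivalence of fixed-size and varying-size determinantal point processes. *Bernoulli*, 2019.
- [BBL09] J. Borcea, P. Brändén, T. Liggett. Negative dependence and the geometry of polynomials. *J. Amer. Math. Soc.*, 2009.
- [CDKSV17] L. E. Celis, A. Deshpande, T. Kathuria, D. Straszak, N. K. Vishnoi. On the complexity of constrained determinantal point processes. *RANDOM*, 2017.
- [CDV20] D. Calandriello, M. Dereziński, M. Valko. Sampling from a $k$-DPP without looking at all items. *NeurIPS*, 2020.
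- [CE22] Y. Chen, R. Eldan. Localization schemes: a framework for proving mixing bounds for Markov chains. *FOCS*, 2022.
- [CL26] X. Chen, K. Liu. An FPRAS for counting common bases of two matroids. arXiv:2610.06724, 2026.
- [Dar64] J. N. Darroch. On the distribution of the number of successes in independent trials. *Ann. Math. Statist.*, 1964.
- [DCV19] M. Dereziński, D. Calandriello, M. Valko. Exact sampling of determinantal point processes with sublinear time preprocessing. *NeurIPS*, 2019.
- [Fil98] J. A. Fill. An interruptible algorithm for perfect sampling via Markov chains. *Ann. Appl. Probab.*, 1998.
- [GP24] L. Gretta, E. Price. Sharp noisy binary search with monotonic probabilities. *ICALP*, 2024.
- [Hub16] M. Huber. Nearly optimal Bernoulli factories for linear functions. *Combin. Probab. Comput.*, 2016.
- [JPSS22] V. Jain, W. Perkins, A. Sah, M. Sawhney. Approximate counting and sampling via local central limit theorems. *STOC*, 2022.
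- [KK07] R. Karp, R. Kleinberg. Noisy binary search and its applications. *SODA*, 2007.
- [KT11] A. Kulesza, B. Taskar. $k$-DPPs: fixed-size determinantal point processes. *ICML*, 2011.
- [LDŁ14] A. Lee, A. Doucet, K. Łatuszyński. Perfect simulation using atomic regeneration with application to sequential Monte Carlo. Preprint, 2014.
- [MP92] E. Marinari, G. Parisi. Simulated tempering: a new Monte Carlo scheme. *Europhys. Lett.*, 1992.
- [NP05] Ş. Nacu, Y. Peres. Fast simulation of new coins from old. *Ann. Appl. Probab.*, 2005.
- [OAI26] OpenAI. Approximate counting of common bases of two matroids. Preprint, github.com/openai/math, 2026.
- [SJ89] A. Sinclair, M. Jerrum. Approximate counting, uniform generation and rapidly mixing Markov chains. *Inform. and Comput.*, 1989.
- [Wag11] D. G. Wagner. Multivariate stable polynomials: theory and applications. *Bull. Amer. Math. Soc.*, 2011.
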